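# On the local minima of rectified triangular transport maps in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone triangular transport maps are often parameterized by applying a rectification operator, built from a positive function $g$, to an unconstrained function. The resulting maximum likelihood problem is known to be free of spurious local minima on an infinite-dimensional Sobolev space, but algorithms work on finite-dimensional subspaces. We determine when the guarantee survives this restriction. In one variable, it holds for all targets and all polynomial degrees if and only if $g$ is convex and log-concave. In several variables, with such a $g$, it holds on a tensor product space that is polynomial in the last variable if and only if the remaining factor consists of the step functions on a partition. We also classify all downward-closed polynomial spaces. For the soft-plus function, a single cross term allows arbitrarily bad local minima, even when the exact map is representable and the sample is infinite. For a fixed target, enriching the intercept alone eventually removes all spurious critical points.

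**Keywords:** Knothe–Rosenblatt rearrangement, normalizing flows, monotone functions, hidden convexity, spurious local minima, multivariate polynomials.

**MSC:** 65C20, 49Q22, 62G07, 90C26.

## 1 Introduction

A probability distribution $\pi$ on $\mathbb R^d$ can be described by a map that transforms it into the standard normal distribution $\eta$. The Knothe–Rosenblatt (KR) rearrangement is the map of this kind whose $k$-th component depends only on $x_1,\dots,x_k$ and increases in $x_k$. Its components can be estimated separately by maximum likelihood, and they give direct access to conditional densities and conditional samples [1, 11].

Baptista, Marzouk and Zahm [1] enforce monotonicity with a *rectifier*. Writing $y=(x_1,\dots,x_{k-1})$ and $x=x_k$, they represent the $k$-th component as

$$\mathcal R(f)(y,x)=f(y,0)+\int_0^x g\big(\partial_xf(y,t)\big)\,dt, \tag{1}$$

where $g$ is positive and $f$ is unconstrained. The negative log-likelihood is not convex in $f$. Nevertheless, under conditions on $g$, any local minimizer over a weighted Sobolev space $V_k$ with $\partial_xf$ bounded below is global [1, Theorem 7]. This result continues to motivate the use of the soft-plus function in computations [3].

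The proof in [1] joins two maps by a line segment and pulls the segment back through $\mathcal R$. The resulting curve generally leaves any prescribed finite-dimensional space. The theorem therefore does not apply to the problems solved in practice, such as those in the adaptive transport map (ATM) algorithm of [1]. We ask: *for which functions $g$, and on which finite-dimensional spaces, are all local minima global, whatever the target?*

The closest positive results that we know concern one-parameter transformations to normality. Kouider and Chen [7] proved that the Box–Cox profile log-likelihood is concave, and Marchand et al. [9] did the same for the Yeo–Johnson family. Without covariates, these models correspond to $g=\exp$ and particular three-dimensional spaces. Convex and log-concave link functions were used by Paninski [10] to make point process log-likelihoods concave. Linear parameterizations of monotone maps give convex problems at the price of inequality constraints [5], and the general effect of a parameterization on local minima is studied in [8]. On the negative side, Gaussian likelihoods with unequal variances can have two maxima for some samples [4], and Gaussian mixtures can have arbitrarily bad local maxima at the population level [6].

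Our first contribution is a characterization of the rectifiers. If $g$ is convex and log-concave, then eliminating the intercept makes the univariate problem convex on every space that contains the constants. Every other $g$ has spurious local minima on all polynomial spaces of large degree. This criterion differs from the one in [1]: it accepts the exponential function, and it rejects some functions that meet all the hypotheses of [1].

Our second contribution is a characterization of the spaces, among expansions that are polynomial in $x$. Step functions of $y$ preserve the guarantee. Continuous bases in $y$ lose it for every $g$, apart from two degenerate cases. We show that the resulting local minima can be arbitrarily bad, and that for a fixed target they disappear once the intercept $f(y,0)$ is rich enough.

Section 2 fixes the setting. Section 3 treats the choice of $g$, and Section 4 the choice of basis. The longer proofs are collected in Appendix A.

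## 2 Rectified maps on finite-dimensional spaces

Throughout, $g\colon\mathbb R\to\mathbb R_{>0}$ is a $C^1$ bijection with $g'>0$ that is $C^2$ outside a finite set. Points outside this set are called *regular*. We call $g$ *admissible* if $g$ is convex and $\log g$ is concave. Examples are the exponential, the soft-plus function $\log(1+e^\xi)$, and the shifted exponential linear unit (ELU), equal to $e^\xi$ for $\xi<0$ and to $1+\xi$ otherwise.

The symbol $W$ denotes a finite-dimensional space of functions $f(y,x)$ that are $C^1$ in $x$, with $f$ and $\partial_xf$ Borel and locally bounded. The objective is

$$\mathcal L_\pi(f)=\int\ell(f;y,x)\,d\pi(y,x),\qquad \ell(f;\cdot)=\tfrac12\mathcal R(f)^2-\log g(\partial_xf). \tag{2}$$

When $\pi$ has a density, this is the $k$-th term of the Kullback–Leibler (KL) divergence, up to an additive constant. When $\pi$ is an empirical measure, it is the negative log-likelihood.

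A *target* is a compactly supported probability measure on $\mathbb R^k$. We also allow all probability measures with finite moments when

$$g\text{ and }\log g\text{ are Lipschitz, and } f,\ \partial_xf\text{ have polynomial growth for all }f\in W. \tag{3}$$

In both cases, dominated convergence shows that $\mathcal L_\pi$ is $C^1$ on $W$ and can be differentiated under the integral. We say that $W$ is *benign* if, for every target, every local minimizer of $\mathcal L_\pi$ on $W$ is global.

Our negative results produce local minima of a stable kind. A continuous function $F$ on a finite-dimensional space has a *trap* if there are a bounded open set $B$ and a point $\theta'$ with

$$F(\theta')<\min_{\overline B}F<\min_{\partial B}F. \tag{4}$$

Then $B$ contains a local minimizer that is not global. Traps persist under small locally uniform perturbations, homeomorphic changes of variable, and the addition of a positive definite quadratic form in new variables. We say that $W$ *admits a trap* if $\mathcal L_\pi$ has one for some finitely supported positive measure $\pi$. The total mass of $\pi$ plays no role.

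**Remark 1.** Suppose that $W$ admits a trap. Rounding the weights gives an empirical measure with a trap. If $f$ and $\partial_xf$ are continuous for all $f\in W$, mollifying gives a smooth density with a trap. If (3) also holds, adding a small multiple of $\eta$ gives such a density with $c\eta\le\pi\le C\eta$, which is the strongest assumption on the target in [1]. By the uniform law of large numbers, the empirical objective for this density almost surely has a trap for all large sample sizes.

## 3 Local minima and the choice of rectifier

We first show that, for admissible $g$, the objective lies above its tangent plane at every conditionally centered map. We then show that admissibility cannot be weakened.

### 3.1 A gradient inequality

Let $T(y)$ be either $y$ itself or the cell containing $y$ in a finite Borel partition of $\mathbb R^{k-1}$. Expectations are taken under $\pi$.

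**Proposition 1.** *Let $g$ be admissible, and suppose that the elements of $W$ depend on $y$ only through $T$. If $f\in W$ satisfies $\mathbb E[\mathcal R(f)\mid T]=0$, then for all $\tilde f\in W$,*

$$\mathcal L_\pi(\tilde f)\ge\mathcal L_\pi(f)+D\mathcal L_\pi(f)[\tilde f-f]+\tfrac12\|\mathcal R(\tilde f)-\mathcal R(f)\|_{L^2_\pi}^2. \tag{5}$$

*Proof.* Write $S=\mathcal R(f)$ and $u=\partial_xf$, and define $\tilde S,\tilde u$ likewise. Let $\dot S=D\mathcal R(f)[\tilde f-f]$. The remainder

$$\rho=\tilde S-S-\dot S=\int_0^x\big[g(\tilde u)-g(u)-g'(u)(\tilde u-u)\big]\,dt$$

is nondecreasing in $x$, because $g$ is convex. Given $T$, both $S$ and $\rho$ are thus nondecreasing functions of $x$ alone. Chebyshev's association inequality gives

$$\mathbb E[S\rho\mid T]\ge\mathbb E[S\mid T]\,\mathbb E[\rho\mid T]=0.$$

Expanding the square and using the concavity of $\log g$, we have

$$\tfrac12\tilde S^2-\tfrac12S^2=S\dot S+S\rho+\tfrac12(\tilde S-S)^2,\qquad \log g(u)-\log g(\tilde u)\ge-(\log g)'(u)(\tilde u-u).$$

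Add these relations and integrate. Since $D\mathcal L_\pi(f)[\tilde f-f]=\mathbb E[S\dot S-(\log g)'(u)(\tilde u-u)]$, we obtain (5). ∎

With $T(y)=y$, the proposition applies to every $W$. A critical point can therefore be spurious only if its map has a nonzero conditional mean given $y$.

On some spaces this cannot happen. Call $W$ *cellwise* if, for some finite Borel partition of $\mathbb R^{k-1}$, it contains the indicator of each cell and its elements depend on $y$ only through the cell. For $k=1$, this just means that $W$ contains the constants.

**Theorem 2.** *Let $g$ be admissible and let $W$ be cellwise. For every target, every critical point of $\mathcal L_\pi$ on $W$ is a global minimizer. Moreover, the profile*

$$\Phi(u)=\min\{\mathcal L_\pi(f):f\in W,\ \partial_xf=u\}$$

*is convex on $\partial_xW$.*

*Proof.* The derivative of $\mathcal L_\pi$ in the direction of a cell indicator $\mathbf 1_C$ is $\mathbb E[\mathcal R(f)\mathbf 1_C]$. Critical points thus satisfy the hypothesis of Proposition 1, and (5) shows that they are global minimizers.

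The minimum defining $\Phi(u)$ is attained by centering $\mathcal R(f)$ on each cell. At such an $f$, the derivative $D\mathcal L_\pi(f)[\varepsilon]$ depends only on $\partial_x\varepsilon$. Hence (5) gives an affine minorant of $\Phi$ that is exact at $u$. Since $u$ is arbitrary, $\Phi$ is convex. ∎

The theorem allows any basis in $x$, and a different one on each cell. By the tensor product structure of $V_k$ [1, Section 3.2], step functions of $y$ times polynomials in $x$ span a dense subspace. There is thus an increasing sequence of benign spaces whose union is dense in $V_k$.

### 3.2 Necessity of convexity and log-concavity

Let $\mathbb P_p$ denote the univariate polynomials of degree at most $p$.

**Theorem 3.** *For $k=1$, the following are equivalent:*

1. *$g$ is admissible;*
2. *every $W$ that contains the constants is benign;*
3. *$\mathbb P_p$ is benign for infinitely many $p$.*

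*More precisely, if $g$ is not convex, then $\mathbb P_p$ admits a trap for all large $p$. If $g$ is convex but not log-concave, then $\mathbb P_p$ admits a trap for every $p\ge4$.*

*Proof.* See Appendix A.2. ∎

**Remark 2.** The results of [1] require that $g$ and $\log g$ be Lipschitz, that $g^{-1}$ be Lipschitz away from zero, and that $(g^{-1})^2$ be convex. The squareplus function $g(\xi)=(\xi+\sqrt{\xi^2+4})/2$ of [2] meets these requirements, since $g^{-1}(s)=s-1/s$ and $\log g(\xi)=\operatorname{arsinh}(\xi/2)$. It is convex but not log-concave, so it has spurious local minima already on univariate quartics. The exponential fails the requirements of [1] but is admissible. Soft-plus and ELU satisfy both sets of conditions.

## 4 Local minima and the choice of basis

We now take $k\ge2$ and consider spaces of the form

$$W=\Big\{\sum_{j=0}^pa_j(y)\,x^j:\ a_j\in A_j\Big\},\qquad A_0\supseteq A_1\supseteq\dots\supseteq A_p\ni1,\quad p\ge1, \tag{6}$$

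where the $A_j$ are finite-dimensional spaces of functions of $y$. Downward-closed index sets produce such spaces when they are used with Hermite polynomials in $x$ and with any basis in $y$ that starts with the constant. The tensor product $A\otimes\mathbb P_p$ is the case in which all $A_j$ equal $A$.

### 4.1 Classification of the benign spaces

**Theorem 4.** *Let $W$ be as in (6) and let $g$ be admissible.*

*(a) If the elements of $A_0$ are continuous, then $W$ is benign if and only if $\dim A_0=1$ or $\dim\partial_xW=1$.*

*(b) If $A_0=A_1$, then $W$ is benign if and only if $A_0$ is spanned by the indicators of a partition.*

*Each space excluded by (a) or (b) admits a trap for every $g$, admissible or not.*

*Proof.* If $A_0$ is spanned by the indicators of a partition, and in particular if $\dim A_0=1$, then $W$ is cellwise and Theorem 2 applies. If $\dim\partial_xW=1$, then $f=a(y)+bx$ and $\mathcal R(f)=a(y)+g(b)x$. The objective is convex in $(a,g(b))$, so $W$ is benign. The traps are constructed in Appendix A.3. ∎

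For a finite downward-closed set $\Lambda\subset\mathbb N_0^k$, let $\mathbb P_\Lambda$ be the span of the corresponding monomials. Part (a) gives the following.

**Corollary 5.** *Let $g$ be admissible and let $\Lambda$ contain $e_k=(0,\dots,0,1)$. Then $\mathbb P_\Lambda$ is benign if and only if $\Lambda\subset\{0\}^{k-1}\times\mathbb N_0$, or $e_k$ is the only element of $\Lambda$ with nonzero last entry.*

For example, $\operatorname{span}\{1,y_1,x,y_1x\}$ and $\operatorname{span}\{1,y_1,x,x^2\}$ admit traps, and no choice of $g$ repairs them. The same holds for all total-degree spaces of degree at least two.

### 4.2 Arbitrarily bad local minima

Theorem 4 does not say how far from optimal a local minimizer can be. The next result shows that there is no bound, even without approximation error or sampling error. It applies to soft-plus and ELU.

**Theorem 6.** *Let $g$ be log-concave, with $g$ and $\log g$ Lipschitz. Let $W=\mathbb P_\Lambda$ be a downward-closed space that contains $y_1x$. For every $M>0$, there are a smooth target density $\pi$ and functions $f^*,f^\circ\in W$ such that:*

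1. *the conditionals $\pi(x\mid y)$ are Gaussian, and $\mathcal R(f^*)$ is the $k$-th component of the KR rearrangement of $\pi$;*
2. *$f^\circ$ is a local minimizer of $\mathcal L_\pi$ on $W$;*
3. *$\mathcal L_\pi(f^\circ)-\mathcal L_\pi(f^*)>M$.*

*Proof.* See Appendix A.4. ∎

The last difference is the expected KL divergence between the true and the fitted conditionals.

### 4.3 Enriching the intercept

In Theorems 4 and 6, the target is chosen after the space. For a fixed target, Proposition 1 suggests a remedy: enlarge the intercept space until it nearly centers the map. Given a finite-dimensional space $U$ of polynomials in $(y,x)$, let

$$W_m=\Big\{a(y)+\int_0^xu(y,t)\,dt:\ a\text{ a polynomial of degree at most }m,\ u\in U\Big\}.$$

**Theorem 7.** *Let $g$ be the soft-plus function and let $\pi$ be a density with $\pi\le C\eta$. There is an $m_0=m_0(\pi,U)$ such that, for all $m\ge m_0$, the objective $\mathcal L_\pi$ has exactly one critical point on $W_m$. This point is its global minimizer on $W_m$.*

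*Proof.* See Appendix A.5. ∎

The space $U$ stays fixed, and it need not approximate the KR rearrangement well. The added coefficients enter the objective only through a linear least-squares problem.

## 5 Conclusions

Whether a rectified map has spurious local minima in finite dimensions depends on both the rectifier and the basis. Convexity and log-concavity of $g$ are exactly what is needed in one variable. For such $g$, spurious minima in several variables arise only when the intercept fails to center the map conditionally. Step functions prevent this failure for every target, and polynomial intercepts of high degree make it harmless for a fixed target. Several questions remain open.

**Preprocessing.** The ATM algorithm standardizes the data and linearizes its polynomials outside empirical quantiles. Theorem 2 applies after both operations. Our counterexamples do not model them, and we do not know whether Theorem 6 holds for standardized targets.

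**Quantitative enrichment.** The proof of Theorem 7 uses compactness and gives no bound on $m_0$. A bound in terms of the smoothness of the conditionals would tell an adaptive algorithm how quickly to refine the intercept.

**Other bases in the last variable.** Theorem 4 assumes polynomial dependence on $x$. The corresponding classification for wavelets or Hermite functions in $x$ is open.

## Appendix A: Proofs and theoretical details

We write $F_R\rightsquigarrow F$ if $F_R-C_R\to F$ uniformly on bounded sets as $R\to\infty$, for some constants $C_R$. If $F$ has a trap, then so does $F_R$ for large $R$.

### A.1 Two auxiliary lemmas

Identify $\mathbb P_{q+1}$ with $\Theta_q=\mathbb R\times\mathbb P_q$ through $f\mapsto(f(0),f')$. The point $\theta_\xi=(0,\xi)$ represents the map $x\mapsto g(\xi)x$. The first lemma provides finitely supported measures that hold the parameter near a prescribed value.

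**Lemma 8.** *Let $q\ge0$ and let $\xi$ be regular. There are an open ball $\mathcal N\subset\Theta_q$ around $\theta_\xi$ and positive measures $\kappa_\vartheta$, $\vartheta\in\mathcal N$, on a fixed finite subset of $\mathbb R$, with the following properties. The function $K_\vartheta=\mathcal L_{\kappa_\vartheta}$ satisfies $\nabla K_\vartheta(\vartheta)=0$, and $\nabla^2K_\vartheta(\theta)$ is positive definite and continuous in $(\vartheta,\theta)\in\mathcal N^2$.*

*Proof.* Put $\gamma=g(\xi)$. For $h=(\alpha,v)\in\Theta_q$, let

$$P=\alpha+g'(\xi)\int_0^xv,\qquad Q=g''(\xi)\int_0^xv^2.$$

At $\theta_\xi$ we have

$$D\ell[h]=\gamma xP-P'/\gamma,\qquad D^2\ell[h,h]=P^2+(P'/\gamma)^2+\gamma xQ-Q'/\gamma.$$

Let $x_i$ and $w_i^0>0$ be the nodes and weights of the $(q+3)$-point Gauss rule for $N(0,\gamma^{-2})$. It integrates both polynomials exactly. By Gaussian integration by parts, the gradient of $\sum_iw_i^0\ell(\cdot;x_i)$ vanishes at $\theta_\xi$, and its Hessian there is $\mathbb E[P^2+(P'/\gamma)^2]$, which is positive for $h\ne0$.

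The polynomial $\gamma xP-P'/\gamma$ has degree at most $q+2$ and is nonzero for $h\neq0$, so it cannot vanish at all nodes. The matrix $J(\vartheta)$ with columns $\nabla\ell(\vartheta;x_i)$ therefore has full row rank near $\theta_\xi$. Take as weights of $\kappa_\vartheta$ the orthogonal projection of $w^0$ onto $\ker J(\vartheta)$. These weights are continuous in $\vartheta$ and equal $w^0$ at $\theta_\xi$. Each $\ell(\cdot;x_i)$ is $C^2$ near $\theta_\xi$, so a small ball $\mathcal N$ has the required properties. ∎

Suppose that $q\ge1$ and $\theta_R\to\theta_\infty\in\mathcal N$. Fix $h_0\in\Theta_q$ and put $\vartheta_R=\theta_R+R^{-q}h_0$. Taylor's theorem gives

$$R^{2q}K_{\vartheta_R}(\theta_R+R^{-q}h)\rightsquigarrow\tfrac12|h-h_0|_H^2, \tag{7}$$

where $|h|_H^2=h^\top Hh$, and $H=\nabla^2K_{\theta_\infty}(\theta_\infty)$ does not depend on $h_0$. For $h=(\alpha,v)$, we denote by $c(h)$ the coefficient of $x^q$ in $v$.

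**Lemma 9.** *(a) Let $F\colon\mathbb R\to\mathbb R$ be continuous, with $F(c)\to\infty$ as $c\to-\infty$, and suppose that $F(c_2)>\max\{F(c_1),F(c_3)\}$ for some $c_1<c_2<c_3$. Let $\phi$ be continuous, strictly increasing and unbounded above. Then $F+\epsilon\phi$ has a trap for some $\epsilon\ge0$.*

*(b) Let $\Psi\colon\mathbb R\to\mathbb R$ be continuous, not convex, and bounded below on $(-\infty,0]$. For every positive definite $H$, there are $\tau>0$ and $h_0$ such that $\frac12|h-h_0|_H^2+\tau\Psi(c(h))$ has a trap.*

*Proof.* (a) Let $m_-$ and $m_+$ be the infima of $F$ on $(-\infty,c_2]$ and $[c_2,\infty)$. Both are less than $F(c_2)$, and $m_-$ is attained. If $m_+<m_-$, then (4) holds with $B=(-C,c_2)$ for large $C$.

Otherwise $m_+$ is finite, and we add $\epsilon(\phi-\phi(c_2))$ with $\epsilon>0$ small. The left infimum strictly decreases. The right infimum does not decrease and stays below $F(c_2)$. The new function tends to $\infty$ at $+\infty$, so (4) holds with $B=(c_2,C)$ for large $C$.

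(b) Choose linear coordinates $(c,h')$ in which $|h|_H^2=bc^2+|h'|^2$ with $b>0$. Varying $h_0$ adds any multiple $\beta c$ to the function, up to a constant. For large $\tau$, the function $\frac b2c^2+\tau\Psi(c)$ is not convex. After adding a suitable $\beta c$, it satisfies the hypotheses of (a). Apply (a) with $\phi(c)=c$. ∎

In the next two proofs we use

$$\Gamma(c)=\int_0^1g(\xi+ct^q)\,dt.$$

This function is strictly increasing and tends to $0$ as $c\to-\infty$.

### A.2 Proof of Theorem 3

Theorem 2 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. It remains to construct the traps. Let $q=p-1$. In both cases we add one distant atom to a measure from Lemma 8. We use the fact that $R^{-q}v(Rt)\to c(h)t^q$, uniformly for bounded $t$ and $h=(\alpha,v)$.

*The case where $g$ is not convex.* There is a regular $\xi$ with $g''(\xi)<0$. Then

$$\big(\tfrac12\Gamma^2\big)''(0)=\frac{g'(\xi)^2}{(q+1)^2}+\frac{g(\xi)g''(\xi)}{2q+1}$$

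is negative for all large $q$. Fix such a $q\ge1$ and take $\theta_R=\theta_\xi$. The substitution $x=Rt$ gives

$$R^{-2}\ell(\theta_\xi+R^{-q}h;R)\rightsquigarrow\tfrac12\Gamma(c(h))^2,$$

since the logarithmic term in $\ell$ stays bounded. By (7), the objective of the measure $R^{2q}\kappa_{\vartheta_R}+\tau R^{-2}\delta_R$ converges in the same sense to $\frac12|h-h_0|_H^2+\frac\tau2\Gamma(c(h))^2$. Lemma 9(b) gives a trap.

*The case where $g$ is convex but not log-concave.* Let $q\ge3$ and let $\xi$ be regular. Take $\theta_R=(0,u_R)$ with

$$u_R(x)=\xi-\epsilon x^2(1-x/R),$$

where $\epsilon>0$ is so small that the limit $(0,\xi-\epsilon x^2)$ lies in $\mathcal N$. The map with parameter $\theta_R+R^{-q}h$ takes at $x=R$ the value

$$s_R(h)=R^{-q}\alpha+\int_0^Rg(u_R+R^{-q}v)\,dx.$$

Dominated convergence gives $s_R(0)=o(R)$. For bounded $h$, the monotonicity of $g'$ yields

$$|s_R(h)-s_R(0)|\le CR^{-q}+CR^{-q}\int_0^R(1+x)^q\,g'(u_R(x)+C)\,dx.$$

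We bound the last term on two intervals.

- On $[0,R/2]$ we have $u_R\le\xi-\epsilon x^2/2$. Convexity gives $g'(s)\le g(0)/|s|$ for $s<0$, so $g'(u_R+C)=O((1+x)^{-2})$. The contribution is $O(1/R)$.
- On $[R/2,R]$ we have $u_R\le\xi-\epsilon R(R-x)/4$. The integral of $g'(u_R+C)$ is at most $4g(\xi+C)/(\epsilon R)$. The contribution is again $O(1/R)$.

Thus $s_R(h)^2-s_R(0)^2\to0$. Since $u_R(R)=\xi$, we obtain

$$\ell(\theta_R+R^{-q}h;R)\rightsquigarrow\Psi(c(h)),\qquad\Psi(c)=-\log g(\xi+c).$$

The function $\Psi$ is decreasing and not convex. By (7) and Lemma 9(b), the measure $R^{2q}\kappa_{\vartheta_R}+\tau\delta_R$ gives a trap for suitable $\tau,h_0$ and large $R$. ∎

### A.3 Construction of the traps in Theorem 4

Let $r=\dim A_1$ and $N=\dim A_0$. Points are called *unisolvent* for a space if evaluation at them is an isomorphism. Choose $y^1,\dots,y^r$ unisolvent for $A_1$, and extend them to $y^1,\dots,y^N$ unisolvent for $A_0$. Let $\omega\in A_1$ equal $1$ at $y^1$ and vanish at $y^2,\dots,y^r$. Define $q\ge0$ by $q+1=\max\{j:\omega\in A_j\}$.

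For a further point $y^0$, there are unique coefficients with $\lambda_0=-1$ and

$$\sum_{i=0}^N\lambda_i\,a(y^i)=0\qquad\text{for all }a\in A_0. \tag{8}$$

Writing $\omega_i=\omega(y^i)$, we have $\sum\lambda_i=\sum\lambda_i\omega_i=0$. Given a regular $\xi$ and real numbers $\mu_0,\dots,\mu_N$, set

$$G(c)=\sum_{i=0}^N\lambda_i\int_0^{\mu_i}g\big(\xi+c\,\omega_i(t-\mu_1)^q\big)\,dt. \tag{9}$$

Steps 1 and 2 show that $W$ admits a trap under the following condition, and Step 3 verifies it.

**(G)** Either $q\ge1$ and $G^2$ is not convex, or $q=0$ and $G$ has two zeros between which it does not vanish identically.

**Step 1: a trap on an affine subspace.** Let

$$Z_R=\{f\in W:\ \mathcal R(f)(y^i,x)=g(\xi)(x-R\mu_i)\text{ for all }x\text{ and }2\le i\le r\}.$$

An element of $A_1$ that vanishes at $y^2,\dots,y^r$ is a multiple of $\omega$. Hence $Z_R$ is the affine subspace on which

$$\partial_xf=\xi+\omega(y)\,v(x-R\mu_1)\ \text{ for some }v\in\mathbb P_q,\qquad f(y^i,0)=-g(\xi)R\mu_i\quad(2\le i\le r).$$

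Put $s_i=\mathcal R(f)(y^i,R\mu_i)$, so that $s_2=\dots=s_r=0$ on $Z_R$. By unisolvence, $(s_1,v,s_{r+1},\dots,s_N)$ maps $Z_R$ homeomorphically onto $\Theta_q\times\mathbb R^{N-r}$. Rescale these coordinates as

$$(s_1,v)=R^{-q}h,\qquad s_i=R^{1/2}\sigma_i\quad(i>r).$$

Applying (8) to $f(\cdot,0)$ gives

$$\sum_{i=0}^N\lambda_is_i=\sum_{i=0}^N\lambda_i\int_0^{R\mu_i}g\big(\xi+\omega_iv(t-R\mu_1)\big)\,dt.$$

It follows that $-s_0/R\to G(c(h))$, uniformly for bounded $(h,\sigma)$. The values $\partial_xf(y^i,R\mu_i)$ stay bounded. Place mass $\tau R^{-2}$ at $(y^0,R\mu_0)$ and mass $R^{-1}$ at $(y^i,R\mu_i)$ for each $i>r$. In the limit, these atoms contribute

$$\tfrac\tau2G(c(h))^2+\tfrac12|\sigma|^2.$$

On the fibre $y=y^1$, the function $x\mapsto\mathcal R(f)(y^1,R\mu_1+x)$ is the univariate map with parameter $\theta_\xi+R^{-q}h$. If $q\ge1$, place on this fibre the measure $R^{2q}\kappa_{\vartheta_R}$ from (7), with $\theta_R=\theta_\xi$, translated by $R\mu_1$. The limit of the objective on $Z_R$ is then

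$$\tfrac12|h-h_0|_H^2+\tfrac\tau2G(c(h))^2+\tfrac12|\sigma|^2.$$

By (G) and Lemma 9(b), this has a trap for suitable $\tau$ and $h_0$.

If $q=0$, place mass $\frac12$ at each of the points $(y^1,R\mu_1\pm b)$ instead. The limit is $\frac12s_1^2+\frac12|\sigma|^2+F(c)$, where

$$F(c)=\tfrac12b^2g(\xi+c)^2-\log g(\xi+c)+\tfrac\tau2G(c)^2.$$

For $b=1$ and large $\tau$, condition (G) shows that $F$ satisfies the hypotheses of Lemma 9(a). Apply that lemma with $\phi(c)=g(\xi+c)^2$, which amounts to adjusting $b$.

In both cases, fixing a large $R$ gives a finitely supported $\pi$ such that $\mathcal L_\pi$ has a trap $B$ on $Z_R$, with a lower point $f'\in Z_R$.

**Step 2: extension to $W$.** If $r=1$, then $Z_R=W$. Otherwise, define

$$\theta_i(f)=\big(\mathcal R(f)(y^i,R\mu_i),\ \partial_xf(y^i,R\mu_i+\cdot)\big)\in\Theta_{p-1},\qquad 2\le i\le r.$$

Then $Z_R$ is the set where all $\theta_i(f)$ equal $\theta_\xi$. Using Lemma 8 on $\Theta_{p-1}$, let

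$$E(f)=\sum_{i=2}^r\big[K_{\theta_\xi}(\theta_i(f))-K_{\theta_\xi}(\theta_\xi)\big].$$

Up to a constant, $E$ is the objective of a finitely supported measure, namely translates of $\kappa_{\theta_\xi}$ on the fibres $y^2,\dots,y^r$. It vanishes on $Z_R$ and is positive on $O\setminus Z_R$ for some open set $O\supset Z_R$.

Let $B'$ be the product of $B$ with a small ball in a complementary subspace, chosen so that $\overline{B'}\subset O$. By compactness, as $t\to\infty$,

$$\min_{\overline{B'}}(\mathcal L_\pi+tE)\to\min_{\overline B}\mathcal L_\pi,\qquad\min_{\partial B'}(\mathcal L_\pi+tE)\to\min_{\partial B}\mathcal L_\pi.$$

Since $E(f')=0$, the function $\mathcal L_\pi+tE$ has a trap on $W$ for large $t$.

**Step 3: verification of (G).** We use the following observation. If $b\in A_0$ and $b(y^0)\notin\{b(y^1),\dots,b(y^N)\}$, then $b$ takes at least three distinct values on $\{y^i:\lambda_i\ne0\}$. Indeed, (8) writes $b(y^0)$ as an affine combination of the other values, so these cannot all be equal.

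*Suppose first that $r=1$.* This occurs only in part (a). Here $\omega=1$ and $q=p-1\ge1$, and the points $y^1,\dots,y^N$ may be relabeled freely. A nonconstant continuous $b\in A_0$ takes infinitely many values. By the observation, we can choose $y^0$ so that at least two of $\lambda_1,\dots,\lambda_N$ are nonzero. These coefficients sum to one, so we may assume $\lambda_1\ne0$ and $\lambda_2>0$.

Among the indices $i\neq1$, including $i=0$, let $\lambda_+$ be the sum of the positive $\lambda_i$ and $-\lambda_-$ the sum of the negative ones. Then $\lambda_\pm>0$ and $\lambda_+-\lambda_-=-\lambda_1\ne0$. Take $\mu_1=0$. For $i\ne1$, take $\mu_i=\lambda_-$ if $\lambda_i>0$ and $\mu_i=\lambda_+$ otherwise. Then

$$G(c)=\lambda_+\lambda_-\big[\Gamma(c\lambda_-^q)-\Gamma(c\lambda_+^q)\big].$$

We have $G(0)=0$, $G(-1)\ne0$, and $G(c)\to0$ as $c\to-\infty$. Hence $G^2$ is not convex.

*Suppose from now on that $r\ge2$.* We can choose $y^0$ with $\omega_0\notin\{\omega_1,\dots,\omega_N\}$. In part (a), this holds because $\omega$ is continuous and nonconstant. In part (b), we have $r=N$, and the Lagrange basis of $A_0$ sums to one. If all its members took only the values $0$ and $1$, they would be the indicators of a partition. After relabeling, $\omega$ therefore takes some other value.

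*If $q=0$,* choose a regular $\xi$ with $g''(\xi)>0$. Such a point exists because a positive nonconstant function on $\mathbb R$ cannot be concave. For $j=0,1,2$,

$$G^{(j)}(0)=g^{(j)}(\xi)\sum_i\lambda_i\mu_i\omega_i^j.$$

By the observation and the Vandermonde determinant, we can prescribe these three numbers through $\mu$. Take them to be $0,0,1$, so that $G(\pm c')>0$ for some small $c'>0$. Now perturb $\mu$ to make $G(0)<0$ while keeping $G(\pm c')>0$. Then $G$ has a zero on each side of $0$, and (G) holds.

*If $q\ge1$,* take $\mu_1=\dots=\mu_N=-1$ and $\mu_0=\epsilon-1$. Then (9) becomes

$$G_\epsilon(c)=-\sum_{i=0}^N\lambda_i\Gamma(c\omega_i)-\int_0^\epsilon g(\xi+c\omega_0t^q)\,dt,$$

and so

$$G_\epsilon(0)=-\epsilon g(\xi),\qquad G_\epsilon'(0)=O(\epsilon^2). \tag{10}$$

We claim that $G_0(c_*)\ne0$ for some $c_*$ and some regular $\xi$. Otherwise, by continuity,

$$\sum_i\lambda_i\int_0^1g(\xi+c\omega_it^q)\,dt=0\qquad\text{for all }\xi,c.$$

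The same identity holds for the convolution $g_1$ of $g$ with a smooth, compactly supported probability density. The signed measure $\sum\lambda_i\delta_{\omega_i}$ is nonzero, so $\sum\lambda_i\omega_i^j\ne0$ for some $j$. Differentiating $j$ times at $c=0$ gives $g_1^{(j)}\equiv0$. Thus $g_1$ is a positive polynomial that tends to zero at $-\infty$, which is impossible.

Take $\epsilon$ small and of the same sign as $G_0(c_*)$. Then $G_\epsilon(0)$ and $G_\epsilon(c_*)$ have opposite signs, so $G_\epsilon$ has a zero $c_\epsilon$ with $|c_\epsilon|\le|c_*|$. If $G_\epsilon^2$ were convex, its tangent line at $0$ would give

$$0\ge G_\epsilon(0)^2+2G_\epsilon(0)G_\epsilon'(0)c_\epsilon.$$

This contradicts (10) for small $\epsilon\ne0$. Hence (G) holds in all cases. ∎

### A.4 Proof of Theorem 6

We indicate the function used in the rectifier by a superscript on $\mathcal L$. We first construct, for $g=\exp$, a stable local minimum for a measure that the model can fit with zero residual. We then transfer it to $g$ by dilation. Write $W$ as in (6), with $N=\dim A_0\ge2$.

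**Step 1: choice of fibres.** Let $\varphi(y)\in\mathbb R^N$ list the monomials of $A_0$, and consider

$$\det\big(\varphi(y^1),\dots,\varphi(y^N)\big),\qquad\det\big(\partial_1\varphi(y^i),\varphi(y^2),\dots,\varphi(y^N)\big)\quad(2\le i\le N).$$

The values of $\varphi$ span $\mathbb R^N$. Moreover, $\varphi(y)$ and $\partial_1\varphi(y)$ are linearly independent, because $1,y_1\in A_0$. Each determinant is therefore a nonzero polynomial in $(y^1,\dots,y^N)$.

Choose points at which none of them vanishes, with first coordinates satisfying $y_1^1<y_1^i$ for $i\ge2$. These points are unisolvent for $A_0$. Let $\omega\in A_0$ equal $1$ at $y^1$ and vanish at the others. By Cramer's rule, $\partial_1\omega(y^i)\ne0$ for $i\ge2$.

**Step 2: the exponential rectifier.** Take $\kappa_{\theta_0}$ from Lemma 8 with $g=\exp$, $\xi=0$ and $q=p-1$. Translate it by some $x_0$ so that its support lies in $(0,\infty)$. Place a copy on each fibre $y=y^i$, and normalize the sum to a probability measure $\nu$.

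The constant $f^0=-x_0$ gives the map $x-x_0$, which is a strict local minimizer on each fibre. An element of $W$ is determined by its restrictions to the fibres. Hence, for a small ball $B$ around $f^0$,

$$\mathcal L_\nu^{\exp}(f^0)<\min_{\partial B}\mathcal L_\nu^{\exp}. \tag{11}$$

Put $b(y)=-\lambda(y_1-y_1^1)$ and consider the surface

$$\Sigma_\lambda=\{(y,x):e^{b(y)}x=\omega(y)\}.$$

We claim that the distance from each atom $(y^i,x)$ of $\nu$ to $\Sigma_\lambda$ tends to zero as $\lambda\to\infty$. Fix a small $\epsilon>0$ and evaluate $e^{b(y)}x-\omega(y)$ at the two points $y^i\pm\epsilon e_1$.

- For $i\ge2$, the first term tends to zero at both points, while $\omega$ has opposite signs at them.
- For $i=1$, the first term tends to zero at one point and to $+\infty$ at the other, while $\omega>0$ at both.

The intermediate value theorem proves the claim.

Fix a large $\lambda$ and move the atoms onto $\Sigma_\lambda$, keeping (11). This surface is the graph of $\psi=\omega e^{-b}$. After slightly mollifying the $y$-marginal, we may therefore assume that (11) holds with $\nu$ the law of $(Y,\psi(Y))$, where $Y$ has a smooth, compactly supported density.

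**Step 3: transfer to $g$.** The function $(\log g)'$ is positive, bounded and nonincreasing, so it has a limit $\beta\in(0,\infty)$ at $-\infty$. The functions $g_\xi(s)=g(\xi+s/\beta)/g(\xi)$ thus converge to $e^s$ locally uniformly as $\xi\to-\infty$. They also satisfy

$$|\log g_\xi(s)|\le|s|,\qquad g_\xi(s)\le1+C|s|/g(\xi). \tag{12}$$

For large $R$, define $\xi$ and $\zeta$ by $g(\xi)=R^{-1}$ and $g(\zeta)=R^{-1/2}$. With $Z$ standard normal and independent of $Y$, put

$$\widehat X=\frac{\omega(Y)+R^{-1/2}Z}{g_\zeta(b(Y))}.$$

Let $\nu_R$ be the law of $(Y,\widehat X)$ and $\pi_R$ the law of $(Y,R\widehat X)$. The latter has a smooth density with Gaussian conditionals. Its $k$-th KR component is $\mathcal R(f^*)$, where

$$f^*=\big(\zeta+b(y)/\beta\big)x-R^{1/2}\omega(y)\in W.$$

Indeed, $\mathcal R(f^*)(Y,R\widehat X)=Z$. It follows that

$$\mathcal L_{\pi_R}^g(f^*)=\tfrac12\log R+O(1). \tag{13}$$

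The formula

$$f(y,x)=\hat f(y,0)+\int_0^x\big(\xi+\beta^{-1}(\partial_x\hat f)(y,t/R)\big)\,dt$$

defines an affine bijection $\hat f\mapsto f$ of $W$, under which

$$\mathcal L_{\pi_R}^g(f)=\mathcal L_{\nu_R}^{g_\xi}(\hat f)+\log R. \tag{14}$$

We claim that $\mathcal L_{\nu_R}^{g_\xi}\to\mathcal L_\nu^{\exp}$ uniformly on $\overline B$. Given $Y$, the variable $\widehat X$ is Gaussian, with mean converging uniformly to $\psi(Y)$ and variance $O(1/R)$. On a fixed large compact set, the integrands converge uniformly and are equicontinuous. Outside that set, (12) bounds them by $CR^2(1+|\widehat X|)^{2p}$, which contributes $O(R^2e^{-cR})$. This proves the claim.

By (11) and (14), for large $R$ the objective $\mathcal L_{\pi_R}^g$ has a local minimizer $f^\circ$ with value $\log R+O(1)$. By (13), the gap is $\frac12\log R+O(1)$, which exceeds $M$ for large $R$. ∎

### A.5 Proof of Theorem 7

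Norms and inner products of functions are those of $L^2_\pi$. Let $\Pi_m$ be the orthogonal projection onto polynomials in $y$ of degree at most $m$, and let $\Pi=\mathbb E[\,\cdot\mid y]$. The $y$-marginal has finite exponential moments, so polynomials are dense in its $L^2$ space, and $\Pi_m\to\Pi$ strongly.

Put $I(u)=\int_0^xg(u)\,dt$. The first three derivatives of $g$ are bounded, so $I\colon U\to L^2_\pi$ is $C^2$. For fixed $u$, the objective is a strictly convex quadratic function of the intercept. Its critical points on $W_m$ therefore correspond bijectively to those of

$$\Phi_m(u)=\tfrac12\|(1-\Pi_m)I(u)\|^2-\mathbb E\log g(u),$$

and the same is true of global minimizers.

**Step 1: a uniform bound on critical points.** Write $\xi_\pm=\max\{\pm\xi,0\}$. The soft-plus function satisfies

$$0\le g-\xi g'\le\log2,\qquad0\le g-\xi_+\le\log2,\qquad-\xi g'/g\ge\tfrac12\xi_--1.$$

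Hence $DI(u)[u]$ and $I_+(u)=\int_0^xu_+\,dt$ both differ from $I(u)$ by at most $|x|\log2$. Using also $\|(1-\Pi_m)I(u)\|\ge\|(1-\Pi)I(u)\|$, we get

$$D\Phi_m(u)[u]\ge\tfrac12\|(1-\Pi)I(u)\|^2+\tfrac12\mathbb E u_--C\ge\tfrac12\chi(u)-C',$$

where $\chi(u)=\|(1-\Pi)I_+(u)\|+\mathbb Eu_-$, and the constants do not depend on $m$ or $u$.

The function $\chi$ is continuous and positively homogeneous of degree one. Suppose that $\chi(u)=0$ for some $u\ne0$. Then $u>0$ holds $\pi$-almost everywhere, since the zero set of $u$ is null. Also, for almost every $y$, the function $I_+(u)(y,\cdot)$ is constant almost surely under the conditional law. But if a nondecreasing function has positive derivative at a point, it takes its value there only once. The conditional laws would be point masses, which is impossible because $\pi$ has a density.

Thus $\chi>0$ on $U\setminus\{0\}$. There is consequently a closed ball $\mathcal B\subset U$, centered at zero and independent of $m$, outside which $D\Phi_m(u)[u]>0$. Each $\Phi_m$ has a global minimizer, and all its critical points lie in $\mathcal B$.

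**Step 2: strict convexity on $\mathcal B$.** We have

$$D^2\Phi_m(u)[v,v]=\big\|(1-\Pi_m)DI(u)[v]\big\|^2+\Big\langle(1-\Pi_m)I(u),\int_0^xg''(u)v^2\,dt\Big\rangle-\mathbb E\big[(\log g)''(u)v^2\big].$$

Strong convergence of projections is uniform on compact sets. This expression therefore converges to the same expression with $\Pi$ in place of $\Pi_m$, uniformly over $u\in\mathcal B$ and $\|v\|=1$.

In the limit, the middle term is an expected conditional covariance of two nondecreasing functions of $x$, so it is nonnegative. The last term, including its sign, is positive because $(\log g)''<0$ for soft-plus. By compactness, $\Phi_m$ is strictly convex on $\mathcal B$ for all large $m$. Its global minimizer is then its only critical point. ∎
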